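# Mercer's Theorem and Smoothing on Random Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian kernel of fixed width, and other analytic kernels, on randomly perturbed manifolds of large codimension. Almost surely, the Mercer eigenbasis diagonalizes every spline norm up to equivalence. As a result, kernel ridge regression attains the exact minimax rate of the intrinsic dimension, with no tuning of the width.

## 1 Introduction

Minh, Niyogi and Yao [12] asked whether the norms defined by closed-form kernels are smoothness functionals, as spline norms are. They showed that on the sphere, their model for a data manifold, the answer is yes. There the Gaussian kernel and the Laplacian have the same eigenfunctions, and a wide enough kernel orders them by frequency.

That argument depends on symmetry. On a general manifold $M\subset\mathbb R^n$ of dimension $d$, the two operators do not commute. The usual remedy is to let the width of the kernel tend to zero, which gives learning and approximation rates governed by $d$, see [18], [8], [10]. For a fixed width, minimax rates are known on Euclidean domains [11]. On lower-dimensional sets there are upper bounds for the eigenvalues: in terms of $n$ in general [3], and in terms of $d$ under a strong analyticity assumption [1] or on algebraic varieties [2]. Kernels of finite smoothness are covered by the Sobolev trace theorem [7], which does not apply to the Gaussian.

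Eigenvalue bounds do not say what the eigenfunctions look like, and this is what the smoothing question asks. We answer it for manifolds that are neither symmetric nor analytic. Take any closed manifold of Gevrey class $s>1$, and displace it by an arbitrarily small random field of the same class in sufficiently many new directions. Our results, which hold almost surely, are these.

1. The kernel is a smoothing kernel in the same sense as on the sphere. For every $r>0$, its eigenfunctions satisfy $\sum_j j^{2r/d}\langle f,\phi_j\rangle^2\asymp\|f\|_{H^r(M)}^2$ (Theorem 5).
2. Kernel ridge regression with any fixed width and $m$ samples has risk $O(m^{-2r/(2r+d)})$ on $H^r(M)$, for $r\ge 1/2$. There is no logarithmic loss and no upper limit on $r$ (Theorem 6).
3. The eigenvalues obey $\log(1/\lambda_j)\asymp j^{1/(sd)}$ for large $j$, so the dimension visible in the spectrum is $sd$, although learning takes place in dimension $d$ (Theorem 2). The eigenfunctions are uniformly bounded in mean square (Theorem 3). The Mercer feature maps of all the kernels we consider are equivalent to the Laplacian eigenmap (Section 4).

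All of these follow from Theorem 1. It says that the kernel can use the random coordinates to synthesize oscillations of frequency $L$ at the cost $\exp(CL^{1/s})$ in norm. Without those coordinates the cost is at least $\exp(cL)$.

**Notation:** $\mathbb T^p=\mathbb R^p/2\pi\mathbb Z^p$ and $e_\omega(t)=e^{i\langle\omega,t\rangle}$ for $\omega\in\mathbb Z^p$. We write $\mathcal T_R$ for the span of the $e_\omega$ with $|\omega|\le R$, and $S_R$ for the Fourier projection onto $\mathcal T_R$. The relation $A\asymp B$ means $cB\le A\le CB$ for positive constants $c,C$.

## 2 Mercer's Theorem on a Random Manifold

### 2.1 The Manifolds and the Kernels

Fix $s>1$ and put $\theta=1/s$. A function is of Gevrey class $s$ if locally $|\partial^\alpha u|\le C^{|\alpha|+1}(\alpha!)^s$. This class is closed under composition and contains partitions of unity [13].

**Definition 1 (Lifted Manifolds).** *Let $\delta>0$. Let $X_1,\dots,X_N$ be independent centered real Gaussian fields on $\mathbb T^p$ with covariance*
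$$\mathbb E\,X_i(t)X_i(t')=\delta^2\sum_{\omega\in\mathbb Z^p}e^{-2|\omega|^\theta}e_\omega(t-t').$$
*Put $n=p+N$ and $\gamma(t)=(t,X_1(t),\dots,X_N(t))\in\mathbb R^n$. A lifted manifold is a set $M=\gamma(M_0)$, where $M_0\subset(-\pi,\pi)^p$ is a compact submanifold without boundary, of Gevrey class $s$ and dimension $d\ge1$.*

**Definition 2 (Admissible Kernels).** *A kernel $K(x,y)=\int_{\mathbb R^n}e^{i\langle\xi,x-y\rangle}\rho(\xi)\,d\xi$ is admissible if $\rho$ is even and, for some $c,C>0$,*
$$\rho(\xi)\ge ce^{-C|\xi|^2},\qquad \int e^{c|\xi|}\rho(\xi)\,d\xi<\infty .$$

*Example 1.* The Gaussian kernel $\exp(-|x-y|^2/\sigma^2)$ and the inverse multiquadrics $(1+|x-y|^2/\sigma^2)^{-\nu}$ are admissible for all $\sigma,\nu>0$. If $M_0=S^{p-1}$ and $\delta$ is small, then $M$ is a slightly deformed sphere.

Let $\mathcal H_K$ be the Reproducing Kernel Hilbert Space of $K$ on $\mathbb R^n$. Let $\mu$ be a probability measure on $M$ whose density with respect to volume is bounded above and away from zero, and write $\|\cdot\|_2$ for the norm of $L^2_\mu(M)$. The operator $L_Kf=\int K(\cdot,y)f(y)\,d\mu(y)$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We let $\{\phi_j\}$ be any corresponding real orthonormal eigenfunctions.

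### 2.2 Approximation and the Spectrum

**Theorem 1.** *There is $N_0=N_0(p,s)$ such that, for $N\ge N_0$, the following holds with probability one. For every admissible $K$ there is a constant $C$ such that, for all $L\ge1$ and $|\omega|\le L$, some $F$ in the complexification of $\mathcal H_K$ satisfies*
$$\sup_{t\in[-\pi,\pi]^p}|F(\gamma(t))-e_\omega(t)|\le Ce^{-L^\theta},\qquad \|F\|_K\le e^{CL^\theta}. \tag{1}$$

**Standing assumption.** In Theorems 2–6 and their corollaries, $N\ge N_0$ and the fields lie in the event of Theorem 1. The statements then hold simultaneously for all lifted manifolds $M$, all $\mu$ and all admissible $K$. In particular, $M_0$ may be chosen after the fields are known. Constants may depend on these data and on the order $r$, but not on $f$, $j$, $k$, $L$ or $m$.

**Theorem 2.** *The $\phi_j$ form an orthonormal basis of $L^2_\mu(M)$, and*
$$\exp(-Cj^{1/(sd)})\le\lambda_j\le C\exp(-cj^{1/(sd)}).$$

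*Remark 1.* The upper bound needs no randomness. It is close to Eroshkin's entropy estimate for holomorphic functions on Gevrey manifolds [6].

*Remark 2.* Our $N_0$ is large and we have not optimized it. The proof does not cover small codimension, and it uses the stationarity of the fields.

## 3 Size of Normalized Eigenfunctions

Many error estimates in learning theory assume $\sup_j\|\phi_j\|_\infty<\infty$. On spheres of dimension at least two, this fails for eigenbases that contain the zonal harmonics [12]. The property depends on the basis, since spheres of dimension at least three also have uniformly bounded eigenbases [9]. The averaged form of the assumption follows on the sphere from the Addition Theorem. It survives the loss of symmetry.

**Theorem 3.** *For all $j\ge1$,*
$$\sup_{x\in M}\ \frac1j\sum_{i\le j}\phi_i(x)^2\le C.$$

## 4 Feature Maps

Let $\mathcal F_j=\operatorname{span}\{\phi_1,\dots,\phi_j\}$ be the span of the first $j$ coordinates of the Mercer feature map $x\mapsto(\sqrt{\lambda_i}\phi_i(x))_i$. Let $\Delta\ge0$ be the Laplace–Beltrami operator of $M$, and put $\|f\|_{H^r}=\|(1+\Delta)^{r/2}f\|_2$.

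**Theorem 4.** *For every $r>0$ and $j\ge 1$,*
$$\operatorname{dist}_{L^2_\mu}(f,\mathcal F_j)\le Cj^{-r/d}\|f\|_{H^r}\qquad(f\in H^r(M)), \tag{2}$$
$$\|f\|_{H^r}\le Cj^{r/d}\|f\|_2\qquad(f\in\mathcal F_j). \tag{3}$$

The Mercer feature map depends on both $K$ and $\mu$. Combining (2) and (3) shows that the dependence is mild.

**Corollary 1.** *Let $\mathcal F'_k$ be defined from another admissible kernel and measure on $M$, or let it be the span of the first $k$ eigenfunctions of $\Delta$. Then for every $r>0$,*
$$\operatorname{dist}_{L^2_\mu}(f,\mathcal F'_k)\le C(j/k)^{r/d}\|f\|_2\qquad(f\in\mathcal F_j).$$
*The same holds with $\mathcal F$ and $\mathcal F'$ exchanged.*

Thus the principal components of a kernel of fixed width recover the Laplacian eigenspaces, to any fixed accuracy, after oversampling by a constant factor.

## 5 Smoothing Properties of Kernels on Lifted Manifolds

### 5.1 Comparison with Splines

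**Theorem 5.** *For every $r>0$ and $f\in L^2_\mu(M)$,*
$$\sum_{j\ge1}j^{2r/d}\langle f,\phi_j\rangle^2\asymp\|f\|_{H^r}^2 ,$$
*and one side is finite exactly when the other is.*

In particular $\|\nabla\phi_j\|_2\asymp j^{1/d}$ for large $j$, as for spherical harmonics. The kernel penalty $\sum_j\lambda_j^{-1}\langle f,\phi_j\rangle^2$ and all the spline penalties are therefore, up to equivalence, increasing weights on one sequence of coefficients.

The hypothesis space of the polynomial kernel $(1+\langle x,y\rangle)^k$ approximates $H^r$ at the rate $k^{-r}$ on the sphere. On a lifted manifold it does better.

**Corollary 2.** *For $f\in H^r(M)$ and $k\ge1$, there is a polynomial $P$ on $\mathbb R^n$ of degree at most $k$ with $\|f-P\|_2\le Ck^{-sr}\|f\|_{H^r}$.*

### 5.2 The Smoothing Problem

Let $(x_i,y_i)_{i=1}^m$ be independent and identically distributed, with $x_i\sim\mu$, $\mathbb E(y_i|x_i)=f(x_i)$ and $\operatorname{Var}(y_i|x_i)\le1$. Let $\hat f$ minimize
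$$\frac1m\sum_{i=1}^m(g(x_i)-y_i)^2+\lambda\|g\|_K^2,\qquad g\in\mathcal H_K.$$

**Theorem 6.** *Let $r\ge1/2$ and $\lambda=\exp(-2m^{\theta/(2r+d)})$. Then*
$$\sup_{\|f\|_{H^r}\le1}\mathbb E\|\hat f-f\|_2^2\le Cm^{-2r/(2r+d)}.$$

This is the minimax rate in dimension $d$ [16].

*Remark 3.* The customary argument approximates an extension of $f$ in the ambient space. Accuracy $k^{-r}$ then costs norm at least $e^{ck}$ in the worst case. By Theorem 2, this brings about $k^{sd}$ eigenfunctions into play. That argument can only give the exponent $2r/(2r+sd)$, and Theorem 1 is what removes the factor $s$.

## A Proofs of Results

Theorem 1 is proved by induction on the frequency. Suppose frequencies up to $L$ can be approximated cheaply. Multiplying them by the random coordinates lets us match any function up to frequency $JL$, where $J$ is a large constant. One Newton step then makes the remaining error small enough to continue.

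We use two published results.

**Carbery–Wright inequality** [4]. If $P\ne0$ is a real polynomial of degree at most $D$ in independent Gaussian variables, then $\mathbb P(|P|\le\varepsilon^D\,\mathbb E|P|)\le CD\varepsilon$ for all $\varepsilon>0$, with $C$ absolute.

**Skoda's division theorem** ([14], Theorem 1 with $\alpha=2$). Let $\Omega\subset\mathbb C^p$ be bounded and pseudoconvex. Let $B_j$ be finitely many holomorphic functions with $\frac12\le(\sum|B_j|^2)^{1/2}\le A$ on $\Omega$. Then $1=\sum B_jh_j$ with $h_j$ holomorphic and $\int_\Omega\sum|h_j|^2\le8(2A)^{4p}\operatorname{vol}\Omega$.

### A.1 Division by Random Functions

Put $\kappa=(1-\theta)/2$ and
$$v(\omega)=C_0\,e^{|\omega|^\theta}(1+|\omega|)^{-p-1},\qquad\|f\|_v=\sum_\omega|\hat f(\omega)|\,v(\omega).$$
If $|\eta|\le|\omega|$, concavity gives $|\omega+\eta|^\theta\le|\omega|^\theta+\theta|\eta|^\theta$. Also $1+|\omega|\le(1+|\omega+\eta|)(1+|\eta|)$. So for $C_0=C_0(p,s)$ large, we have $v\ge1$ and
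$$v(\omega+\eta)\le v(\omega)v(\eta)\exp\big(-\kappa\min(|\omega|,|\eta|)^\theta\big).$$
Hence $\mathcal A=\{f:\|f\|_v<\infty\}$ is a Banach algebra with $\|f\|_\infty\le\|f\|_v$, and
$$S_RE=0\quad\Longrightarrow\quad\|E^2\|_v\le e^{-\kappa R^\theta}\|E\|_v^2. \tag{4}$$

Since $\mathbb E\|X_j\|_v<\infty$, each $X_j$ almost surely lies in $\mathcal A$, and so is of Gevrey class $s$. Put $Z_0=1$ and, for $j\ge1$,
$$Z_j=\frac{X_{2j-1}+iX_{2j}}{\delta\sqrt2}=\sum_\omega e^{-|\omega|^\theta}\xi_j(\omega)e_\omega .$$
The $\xi_j(\omega)$ are independent standard complex Gaussian variables.

**Proposition 1.** *There is $C_1=C_1(p)\ge1$ such that, for every $J\ge1$, some $N'=N'(p,s,J)$ has the following property. Almost surely, for all large integers $L$ and all $|\omega_0|\le JL$, there are $P_0,\dots,P_{N'}\in\mathcal T_L$ with*
$$\sum_i\|P_i\|_v\le e^{C_1L^\theta}v(\omega_0),\qquad\Big\|S_{JL}\Big(e_{\omega_0}-\sum_iP_iZ_i\Big)\Big\|_v\le\tfrac14v(\omega_0).$$

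We first solve this problem on a subspace of small codimension.

**Lemma 1.** *Fix $\Lambda\ge2$. There is $Q=Q(p,s,\Lambda)$ such that the following holds for large real $\ell$. Put $a=\ell^\theta$ and $\mathcal O=\{\omega\in\mathbb Z^p:\ell<|\omega|\le\Lambda\ell\}$. There is a random subspace $W\subset\mathbb C^{\mathcal O}$, determined by $Z_1,\dots,Z_Q$, with these properties.*

*(a) The law of $W$ is invariant under the maps $(y_\omega)\mapsto(e_\omega(t)y_\omega)$, $t\in\mathbb T^p$.*

*(b) $\mathbb E\operatorname{codim}W=O(\ell^{p-\theta}\log\ell)$.*

*(c) Suppose $\ell$ is also large in terms of $\max_i\|Z_i\|_v$. If $f\in\mathcal A$ and $\hat f|_{\mathcal O}\in W$, then there are $P_0,\dots,P_Q\in\mathcal T_\ell$ with $S_{\Lambda\ell}(f-\sum P_iZ_i)=0$ and $\sum\|P_i\|_v\le e^{3a}\|f\|_v$.*

*Proof.* We rescale the linear system by potentials, as in the duality theory of the assignment problem, and then estimate its determinant.

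*The potentials.* Put $w(\eta)=|\eta|^\theta$ and $\beta=16\ell^{\theta-2}$. For $\omega\in\mathcal O$, define
$$\Phi_\omega(l)=w(\omega-l)+\tfrac\beta2|l|^2,\qquad |l|\le\ell/2 .$$
For $|\eta|\ge\ell/2$ we have $|\nabla w(\eta)|\le2\ell^{\theta-1}$ and $\|\nabla^2w(\eta)\|\le\beta/4$. So the Hessian of $\Phi_\omega$ lies between $3\beta/4$ and $5\beta/4$. The real minimizer $l^*_\omega$ is interior and satisfies
$$\beta l^*_\omega=\nabla w(\eta_\omega),\qquad \eta_\omega=\omega-l^*_\omega,\qquad|l^*_\omega|\le\ell/8 .$$
Let $\psi(\omega)$ be the minimum of $\Phi_\omega$ over lattice points. Call a lattice point *tight* for $\omega$ if it attains this minimum. By the Hessian bounds, tight points lie within $\sqrt p$ of $l^*_\omega$.

The map $\nabla w$ is a diffeomorphism of $\mathbb R^p\setminus\{0\}$, homogeneous of degree $\theta-1$. Hence $\nabla w/\beta$ is bi-Lipschitz on $\{\ell/2\le|\eta|\le(\Lambda+1)\ell\}$, uniformly in $\ell$. So $|l^*_\omega-l^*_{\omega'}|\asymp|\eta_\omega-\eta_{\omega'}|$, and $|\omega-\omega'|$ is at most the sum of these two distances. We obtain an integer $q$, independent of $\ell$, with the following property.

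> (T) If $l,l'$ are tight for $\omega,\omega'$ respectively, and $l=l'$ or $\omega-l=\omega'-l'$, then $|\omega-\omega'|<q/2$.

*The determinant.* Choose a tight $l(\omega)$ for each $\omega$. Put $Q=q^p$, and let $i(\omega)\in\{1,\dots,Q\}$ label the class of $\omega$ modulo $q\mathbb Z^p$. Define a square matrix of size $D=|\mathcal O|=O(\ell^p)$ by
$$G(\omega,\omega')=\xi_{i(\omega')}\big(\omega-l(\omega')\big)\,\exp\big(\psi(\omega)-\Phi_\omega(l(\omega'))\big).$$
The exponential factor is at most $1$, with equality exactly when $l(\omega')$ is tight for $\omega$.

We claim that the product of the diagonal variables has coefficient $1$ in the polynomial $\det G$. Suppose a permutation $\pi$ produces the same monomial. The product of its exponential factors is
$$\exp\Big(\sum_\omega\psi(\omega)-\tfrac\beta2\sum_{\omega'}|l(\omega')|^2-\sum_{\omega'}w\big(\pi(\omega')-l(\omega')\big)\Big).$$
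This depends only on the monomial, so it equals $1$. Hence $l(\omega')$ is tight for $\pi(\omega')$ for every $\omega'$, and (T) gives $|\pi(\omega')-\omega'|<q/2$.

The variable in position $(\pi(\omega'),\omega')$ is a diagonal variable. So there is $\omega$ with $i(\omega)=i(\omega')$ and $\omega-l(\omega)=\pi(\omega')-l(\omega')$. By (T) again, $|\omega-\pi(\omega')|<q/2$. Thus $\omega$ and $\omega'$ are congruent modulo $q$ and less than $q$ apart. They are therefore equal, and $\pi(\omega')=\omega'$. This proves the claim.

Distinct monomials in the $\xi$'s are orthogonal and have norm at least $1$, so $\mathbb E|\det G|^2\ge1$. Apply the Carbery–Wright inequality to $|\det G|^2$, and Markov's inequality to $\|G\|_{HS}^2$, whose mean is at most $D^2$. With probability $1-O(1/\ell)$,
$$|\det G|\ge\ell^{-(p+1)D},\qquad\|G\|\le\ell^{p+1}.$$
In that case at most $2(p+1)D(\log\ell)/a$ singular values of $G$ are below $e^{-a}$.

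*The subspace.* Let $W'$ be the span of the left singular vectors of $G$ with singular value at least $e^{-a}$. Put $W=\{(e^{-\psi(\omega)}y_\omega):y\in W'\}$. We have just proved (b).

Replacing each $\xi_i(\eta)$ by $e_\eta(t)\xi_i(\eta)$ preserves the joint law. It multiplies $G$ on the left by $\operatorname{diag}(e_\omega(t))$ and on the right by a unitary matrix. This gives (a).

For (c), put $y_\omega=e^{\psi(\omega)}\hat f(\omega)$. Since $\psi(\omega)\le\Phi_\omega(0)=w(\omega)$, we have $|y|\le\ell^{O(1)}\|f\|_v$. Write $y=Gu$ with $|u|\le e^a|y|$, and set
$$P_i=\sum_{\omega':\,i(\omega')=i}u_{\omega'}\,e^{-\beta|l(\omega')|^2/2}\,e_{l(\omega')},\qquad1\le i\le Q.$$
The Fourier coefficient of $\sum_{i\ge1}P_iZ_i$ at $\omega\in\mathcal O$ is $e^{-\psi(\omega)}(Gu)_\omega=\hat f(\omega)$. Also $\sum_{i\ge1}\|P_i\|_v\le\ell^{O(1)}e^{2a}\|f\|_v$. Finally, take $P_0=S_\ell(f-\sum_{i\ge1}P_iZ_i)$. □

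*Proof (**of Proposition 1**).* Put $\ell=L/(b+1)$ and $\Lambda=J(b+1)+b$, where $b=b(p)\ge1$ is specified in Step 2. In this proof, constants $C$ depend only on $p$. All other constants, and all powers of $\ell$, are absorbed into a factor $e^a$ by taking $\ell$ large. Put $h=a/\ell$ and
$$\mathcal U=\{t+iy:\ t\in\mathbb T^p,\ \max_k|y_k|<4h\}.$$

*Step 1: multipliers without common zeros.* Fix $\omega_0$, and let $V$ be the space of $B\in\mathcal T_\ell$ such that $\widehat{Be_{\omega_0}}|_{\mathcal O}\in W$. Its codimension in $\mathcal T_\ell$ is at most $\operatorname{codim}W$. By (a), its law is translation invariant.

Fix $y$, and let $k_y(t)$ be the supremum of $|B(t+iy)|^2$ over $B\in V$ with $\sum_l|\hat B(l)|^2e^{-2\langle l,y\rangle}\le1$. This is the diagonal of the reproducing kernel of $V$ on $\mathbb T^p+iy$. So $k_y\le\dim\mathcal T_\ell$, and the mean of $k_y$ over $\mathbb T^p$ is $\dim V$. By invariance, $\mathbb E\,k_y(t)=\mathbb E\dim V$ for every $t$. Applying Markov's inequality to $\dim\mathcal T_\ell-k_y(t)$ and using (b), we get
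$$\mathbb P\big(k_y(t)<1\big)\le\ell^{-\theta/2}.$$

Suppose $t+iy\in\mathcal U$ and $k_y(t)\ge1$. The extremal $B$ has $\sum|\hat B(l)|e^{-\langle l,y\rangle}=O(\ell^{p/2})$. Hence $|B|\ge1/2$ within distance $\ell^{-p-2}$ of $t+iy$. Moreover $\|B\|_v$ and $\sup_{\mathcal U}|B|$ are at most $e^{Ca}$.

Take an $\ell^{-p-2}$-net in $\mathcal U$ with $O(\ell^{2p(p+2)})$ points. There are $O(\ell^p)$ choices of $\omega_0$. Use $g_0=\lceil2s(2p^2+5p+2)\rceil$ independent groups of $Q$ fields, so that $N'=g_0Q$. The probability that all groups fail for some pair of $\omega_0$ and a net point is $O(\ell^{-2})$.

By the Borel–Cantelli lemma, almost surely, for all large $L$ and all $\omega_0$ there are $\ell^{O(1)}$ functions $B_j$, each in the space $V$ of some group, such that
$$\|B_j\|_v\le e^{Ca},\qquad\tfrac12\le\Big(\sum_j|B_j|^2\Big)^{1/2}\le e^{Ca}\quad\text{on }\mathcal U.$$

*Step 2: dividing $1$ by the $B_j$.* In the coordinates $e^{i(t_k+iy_k)}$, the set $\mathcal U$ is a product of annuli. Skoda's theorem and the mean value inequality give $1=\sum B_jh_j$, with $|h_j|\le e^{Ca}$ for $\max|y_k|\le3h$. Thus $|\hat h_j(l)|\le e^{Ca-3h|l|}$.

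Since $|l|^\theta\le a+h|l|$, the truncations $h_j'=S_{b\ell}h_j$ satisfy
$$\|h'_j\|_v\le e^{Ca},\qquad\|h_j-h'_j\|_v\le e^{(C-2b)a}.$$
We can therefore choose $b=b(p)$ so that $\|1-\sum B_jh'_j\|_v\le1/4$ for large $\ell$.

*Step 3: conclusion.* By (c), $B_je_{\omega_0}=\sum_iP_{ji}Z_i+E_j$ with $S_{\Lambda\ell}E_j=0$. Put $P_i=\sum_jh'_jP_{ji}\in\mathcal T_L$. Then $\sum\|P_i\|_v\le e^{Ca}v(\omega_0)$, and
$$e_{\omega_0}-\sum_iP_iZ_i=\Big(1-\sum_jB_jh'_j\Big)e_{\omega_0}+\sum_jh'_jE_j .$$
The last sum contains only frequencies above $(\Lambda-b)\ell=JL$. □

### A.2 Proof of Theorem 1

Choose an integer $J_1$, and then $J$, so that
$$J_1^\theta\ge25p^2,\qquad\kappa J^\theta\ge(6C_1+p+5)J_1^\theta. \tag{5}$$
Let $N'$ be given by Proposition 1 for this $J$, and put $N_0=2N'$. We work on the event of that proposition, with all $X_j\in\mathcal A$. From here on the argument is deterministic.

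Let $\mathcal Q(k,T)$ be the set of functions
$$\sum_{|\omega|+|\alpha|\le k}c_{\omega,\alpha}\,e_\omega Z_1^{\alpha_1}\cdots Z_{N'}^{\alpha_{N'}},\qquad\sum|c_{\omega,\alpha}|\le e^T.$$
It is a compact, absolutely convex subset of $\mathcal A$. Under multiplication, both parameters add. Consider the following statement.

> $H(L,k,T)$: for each $|\omega|\le L$ there is $g_\omega\in\mathcal Q(k,T)$ with $\|e_\omega-g_\omega\|_v\le e^{-2C_1L^\theta}$.

**Lemma 2.** *There is $L_0$ such that, for all integers $L\ge L_0$ and all $k,T\ge0$, the statement $H(L,k,T)$ implies*
$$H\big(J_1L,\ p(2k+3),\ 2pT+p(2C_1+6)(J_1L)^\theta\big).$$

*Proof.* Put $L'=J_1L$ and $A=(L')^\theta$. Throughout, $L$ is large, with a threshold that does not depend on $k$ or $T$.

*Matching all frequencies up to $JL$.* For $|\omega|\le JL$, take the $P_i$ of Proposition 1. In $\sum P_iZ_i$, replace each exponential $e_l$ occurring in a $P_i$ by $g_l$, and call the result $\Gamma e_\omega$. The replacement changes the sum by at most $e^{-C_1L^\theta}v(\omega)\max_i\|Z_i\|_v$ in norm. Hence
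$$\Gamma e_\omega\in v(\omega)\,\mathcal Q(k+1,T+C_1L^\theta),$$
$$\|\Gamma e_\omega\|_v\le e^{2C_1L^\theta}v(\omega),\qquad\|e_\omega-S_{JL}\Gamma e_\omega\|_v\le\tfrac12v(\omega).$$
Extend $\Gamma$ linearly to $\mathcal T_{JL}$. Since $\|\cdot\|_v$ is a weighted $\ell^1$ norm, $S_{JL}\Gamma$ is within $1/2$ of the identity, and its inverse has norm at most $2$. For $f\in\mathcal A$, the function $g=\Gamma(S_{JL}\Gamma)^{-1}S_{JL}f$ then satisfies
$$g\in2\|f\|_v\,\mathcal Q(k+1,T+C_1L^\theta),\qquad S_{JL}(f-g)=0,\qquad\|f-g\|_v\le3e^{2C_1L^\theta}\|f\|_v. \tag{6}$$

*Squaring the error.* Let $z$ be one of the functions $e^{\pm it_j}$, and let $|\zeta|=e^{-A/L'}$. Put
$$R_\zeta=(1-\zeta z)^{-1}=\sum_{l\ge0}\zeta^lz^l.$$
Since $l^\theta\le A+lA/L'$, we have $\|R_\zeta\|_v\le Ce^A$. Apply (6) to $f=R_\zeta$, and put $E=R_\zeta-g$. Then $g\in\mathcal Q(k+1,T+(C_1+2)A)$ and $\|E\|_v\le e^{(2C_1+2)A}$.

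Take one step of Newton's iteration for a reciprocal:
$$g_\zeta'=2g-(1-\zeta z)g^2\in\mathcal Q\big(2k+3,\ 2T+(2C_1+5)A\big).$$
Then $R_\zeta-g'_\zeta=(1-\zeta z)E^2$. Since $S_{JL}E=0$, inequality (4) gives
$$\|R_\zeta-g'_\zeta\|_v\le C\exp\big((4C_1+4)A-\kappa(JL)^\theta\big).$$

*Recovering the exponentials.* For $0\le l\le L'$, the function $z^l$ is the mean of $\zeta^{-l}R_\zeta$ over the circle $|\zeta|=e^{-A/L'}$, and $|\zeta^{-l}|\le e^A$ there. The function $g'_\zeta$ depends continuously on $\zeta$. So the mean of $\zeta^{-l}g'_\zeta$ lies in $\mathcal Q(2k+3,2T+(2C_1+6)A)$, and it approximates $z^l$ with at most $e^A$ times the previous error.

Every $e_\omega$ with $|\omega|\le L'$ is a product of $p$ such powers, each of norm at most $C_0e^A$. The product of their approximants lies in the required class. By (5), its error is at most
$$C\exp\big((4C_1+p+4)A-\kappa(JL)^\theta\big)\le e^{-2C_1A}.\qquad\square$$

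The statement $H(L_0,L_0,0)$ holds with $g_\omega=e_\omega$. Iterating Lemma 2 gives $H(L_i,k_i,T_i)$ for $L_i=J_1^iL_0$, where
$$k_{i+1}\le5pk_i,\qquad T_{i+1}\le2pT_i+CL_{i+1}^\theta.$$
By (5), $k_i\le CL_i^{\theta/2}$ and $T_i\le CL_i^\theta$. So for all $L\ge1$ and $|\omega|\le L$, there is
$$g\in\mathcal Q(CL^{\theta/2},CL^\theta)\quad\text{with}\quad\|e_\omega-g\|_\infty\le e^{-L^\theta}.$$

It remains to pass to $\mathcal H_K$. Each $Z_i$ with $i\ge1$ is a linear function of the coordinates of $\gamma$. Hence $g=U\circ\gamma$, where $U$ is entire on $\mathbb C^n$ and
$$|U(z)|\le\exp(CL^\theta+CL^{\theta/2}|z|).$$
By the lower bound on $\rho$, the space $\mathcal H_K$ continuously contains the space of a Gaussian kernel of some width $\sigma$. In the latter space, if $Y$ is entire, the squared norm of $e^{-|x|^2/\sigma^2}Y(x)$ is a constant multiple of $\int_{\mathbb C^n}|Y(z)|^2e^{-2|z|^2/\sigma^2}dz$, see [15]. Put $R=\lceil L^\theta\rceil$ and
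$$Y(z)=U(z)\sum_{j\le R}\frac{(z_1^2+\dots+z_n^2)^j}{\sigma^{2j}j!},\qquad F(x)=e^{-|x|^2/\sigma^2}Y(x).$$
The sum has modulus at most $2^Re^{|z|^2/(2\sigma^2)}$, so $\|F\|_K\le e^{CL^\theta}$. On the compact set $\gamma([-\pi,\pi]^p)$ we have $|U|\le2$ and $F=U\,(1+O(e^{-R}))$. This proves (1). □

### A.3 Proofs of Theorems 2–5

We identify functions on $M$ and on $M_0$ through $\gamma$. This preserves Sobolev norms up to constants.

**Lemma 3.** *Let $L\ge1$ and $r>0$. Every $g\in\mathcal H_K$ satisfies*
$$L^{-r}\|g\|_{H^r}+L^{-d/2}\sup_M|g|\le C\big(\|g\|_2+e^{-L^\theta}\|g\|_K\big). \tag{7}$$
*For every $f\in H^r(M)$ there is $g\in\mathcal H_K$ with*
$$\|f-g\|_2+e^{-L^\theta}\|g\|_K\le CL^{-r}\|f\|_{H^r}. \tag{8}$$

*Proof.* Since $\rho$ has an exponential moment, $g$ extends holomorphically to a fixed complex neighborhood of $\mathbb R^n$, where $|g|\le C\|g\|_K$. Decompose $g\circ\gamma$ by a Gevrey partition of unity subordinate to Gevrey charts of $M_0$. Regard each piece $u$ as a periodic function on a cube in $\mathbb R^d$.

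By the composition theorem for Gevrey classes, $|\partial^\alpha u|\le C^{|\alpha|+1}(\alpha!)^s\|g\|_K$. Hence $|\hat u(l)|\le Ce^{-c|l|^\theta}\|g\|_K$. Also $\sum|\hat u(l)|^2\le C\|g\|_2^2$. Use the second bound for $|l|\le C'L$ and the first for $|l|>C'L$, with $C'$ large. This gives (7).

For (8) we may assume that $L$ is large. By the trace theorem, $f$ has an extension $\tilde f\in H^{r+(p-d)/2}(\mathbb T^p)$ of norm at most $C\|f\|_{H^r}$. Every $u\in\mathcal T_R$ satisfies
$$\|u\|_{L^2(M_0)}\le CR^{(p-d)/2}\|u\|_{L^2(\mathbb T^p)}.$$
To see this, write $u$ as its convolution with a Schwartz kernel at scale $1/R$, and apply the Cauchy–Schwarz inequality. Summing this bound over the dyadic frequency blocks of $\tilde f$ gives
$$\|f-S_R\tilde f\|_2\le CR^{-r}\|f\|_{H^r}.$$

The Fourier coefficients of $S_R\tilde f$ have absolute sum at most $CR^{p/2}\|f\|_{H^r}$. Replace each exponential by its approximant from Theorem 1 at level $R$, and let $g$ be the real part of the result. The added error is at most $CR^{p/2}e^{-R^\theta}\|f\|_{H^r}$, and $\|g\|_K\le Ce^{CR^\theta}\|f\|_{H^r}$. Taking $R=cL$ with $c$ small gives (8). □

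By (8), $\mathcal H_K$ is dense in $L^2_\mu(M)$, so the $\phi_j$ are complete. Extend them to $\mathbb R^n$ by $\phi_j=\lambda_j^{-1}L_K\phi_j$. The functions $\sqrt{\lambda_j}\phi_j$ are then orthonormal in $\mathcal H_K$, and their orthogonal complement consists of functions vanishing on $M$. Let
$$\mathcal E_L=\operatorname{span}\{\phi_j:\lambda_j\ge e^{-2L^\theta}\}.$$
Let $\Pi_L$ be the orthogonal projection onto $\mathcal E_L$, which is the same for both inner products. Then
$$\|g\|_K\le e^{L^\theta}\|g\|_2\quad(g\in\mathcal E_L),\qquad\|g-\Pi_Lg\|_2\le e^{-L^\theta}\|g\|_K\quad(g\in\mathcal H_K). \tag{9}$$
Together with Lemma 3, this gives
$$\|g\|_{H^r}\le CL^r\|g\|_2,\qquad\sup_M|g|\le CL^{d/2}\|g\|_2\qquad(g\in\mathcal E_L), \tag{10}$$
$$\|f-\Pi_Lf\|_2\le CL^{-r}\|f\|_{H^r}\qquad(f\in H^r(M)). \tag{11}$$
The second inequality in (10) is equivalent to
$$\sum_{\phi_j\in\mathcal E_L}\phi_j(x)^2\le CL^d\qquad(x\in M). \tag{12}$$
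Integrating gives $\dim\mathcal E_L\le CL^d$.

By (11) with $r=1$, for large $L$ the map $\Pi_L$ is injective on the span of the eigenfunctions of $\Delta$ with eigenvalue at most $cL^2$. Weyl's law then gives $\dim\mathcal E_L\ge c'L^d$. Thus $\dim\mathcal E_L\asymp L^d$ for large $L$, which is Theorem 2.

For large $j$ it follows that $\mathcal E_{cj^{1/d}}\subset\mathcal F_j\subset\mathcal E_{Cj^{1/d}}$. So (12) gives Theorem 3, and (10) and (11) give Theorem 4.

*Proof (**of Theorem 5**).* Fix $r'>r$. The Jackson and Bernstein inequalities (2) and (3) hold with exponent $r'$. By ([5], Chapter 7, Theorem 9.1), the squared norm of the interpolation space $(L^2,H^{r'})_{r/r',2}=H^r$ is therefore equivalent to
$$\|f\|_2^2+\sum_{j\ge1}j^{2r/d-1}\operatorname{dist}(f,\mathcal F_j)^2.$$
Substitute $\operatorname{dist}(f,\mathcal F_j)^2=\sum_{i>j}\langle f,\phi_i\rangle^2$ and exchange the sums. □

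*Proof (**of Corollary 2**).* Apply (8) with a Gaussian kernel and $L=k^s$. The resulting $g$ is entire, and on any fixed complex ball it is bounded by $C\|g\|_K\le Ce^k\|f\|_{H^r}$. By Cauchy's estimates on a large ball, its Taylor polynomial of degree $k$ approximates it on $M$ to within $Ce^{-k}\|f\|_{H^r}$. □

### A.4 Proof of Theorem 6

Put $L=m^{1/(2r+d)}$ and $L'=2^sL$, so that $\lambda=e^{-2L^\theta}=e^{-(L')^\theta}$. Write $\|g\|_m^2=\frac1m\sum g(x_i)^2$. We may assume that $m$ is large. By (7) and (9) at level $L'$,
$$\sup_M|g-\Pi_{L'}g|\le CL^{d/2}\lambda\|g\|_K\le\sqrt\lambda\,\|g\|_K\qquad(g\in\mathcal H_K). \tag{13}$$

Let $\mathcal G$ be the event that $\|g\|_m^2\ge\frac14\|g\|_2^2$ for all $g\in\mathcal E_{L'}$. Apply the matrix Chernoff bound ([17], Theorem 1.1) to any $m-1$ of the sample points, using (12). It shows that, even conditionally on the remaining point, $\mathcal G$ fails with probability at most
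$$CL^d\exp(-cm/L^d)=CL^d\exp(-cL^{2r}). \tag{14}$$
On $\mathcal G$, inequality (13) gives
$$\|g\|_2^2\le C\big(\|g\|_m^2+\lambda\|g\|_K^2\big)\qquad(g\in\mathcal H_K). \tag{15}$$
Write $\hat f=\bar f+u$, where $\bar f$ is the solution for the noiseless data $f(x_i)$.

*Bias.* Take $g$ from (8). By minimality,
$$\|\bar f-f\|_m^2+\lambda\|\bar f\|_K^2\le\|g-f\|_m^2+\lambda\|g\|_K^2,$$
and the right side has mean at most $CL^{-2r}$. Applying (15) to $\bar f-g$ gives $\mathbb E\,\mathbf 1_{\mathcal G}\|\bar f-f\|_2^2\le CL^{-2r}$.

*Variance.* Let $\hat S=\frac1m\sum K_{x_i}\otimes K_{x_i}$, where $K_x=K(x,\cdot)$. Then
$$u=(\hat S+\lambda)^{-1}\frac1m\sum_i\big(y_i-f(x_i)\big)K_{x_i}.$$
Consequently
$$\mathbb E\big(\|u\|_m^2+\lambda\|u\|_K^2\ \big|\ x_1,\dots,x_m\big)\le\frac1m\operatorname{tr}\big(\hat S(\hat S+\lambda)^{-1}\big)\le\frac{\dim\mathcal E_{L'}+1}m .$$
For the last step, bound the operator by $1$ on $\mathcal E_{L'}$ and by $\hat S/\lambda$ on its orthogonal complement, and use (13). By (15), $\mathbb E\,\mathbf 1_{\mathcal G}\|u\|_2^2\le CL^d/m=CL^{-2r}$.

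*The exceptional event.* Comparing $\hat f$ with the zero function gives
$$\|\hat f\|_2^2\le C\|\hat f\|_K^2\le\frac C{\lambda m}\sum_iy_i^2.$$
By (14), the complement of $\mathcal G$ contributes at most $CL^d\exp(2L^\theta-cL^{2r})$ to the risk. This is $O(L^{-2r})$, because $2r\ge1>\theta$.

The total risk is therefore at most $CL^{-2r}=Cm^{-2r/(2r+d)}$. □
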